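\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\Eb}{{\mathbf{E}}}
\newcommand{\Pb}{{\mathbb{P}}}
\newcommand{\I}{{\mathbf{1}}}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\bJ}{\overline{J}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]

\begin{document}
\title{The Asymptotically Exact Nonuniform Convergence Bound
in the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For normalized sums of independent random variables with Lyapunov fraction $L$,
we find at every point $t\geq0$ the smallest coefficient $D(t)$ such that
$|F_n(t)-\Phi(t)|\leq (D(t)+o(1))L$ as $L\to0$. It is the maximum of a lattice
term and a rare-jump term, which cross exactly once. Identically distributed
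summands with at most three values attain it. The upper and lower bounds agree up
to a factor $1+O(L)$, uniformly in $t$; the absolute constant in this factor is not
evaluated.

For identically distributed summands with a fixed bound $\rho>1$ on the
standardized third absolute moment, we also find the leading term of the worst
error at every point as $n\to\infty$. This gives the exact $n^{-1/2}$ correction
to the critical value of the confidence interval for a mean with known variance.
\end{abstract}

\section{Introduction}
The normal approximation is usually needed at one point, such as the critical
value of a test. It is therefore natural to ask how large its error can be at
that point.

Let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) with
\begin{equation}\label{eq:class}
 \Eb X=0,\qquad \Eb X^2=1,\qquad \Eb|X|^3\leq\rho .
\end{equation}
More generally, by an \emph{array} we mean independent centered random variables
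$\xi_1,\ldots,\xi_n$ with variances $\sigma_j^2$ such that
\[ \sum\sigma_j^2=1,\qquad L=\sum\Eb|\xi_j|^3<\infty . \]
The i.i.d.\ case is $\xi_j=X_j/\sqrt n$. Put $S=\sum\xi_j$ and $F_n(t)=\Pb(S<t)$.
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density,
and let $\bP=1-\Phi$.

By \cite{Nag65} and \cite{Bik66}, there is an absolute constant $C$ such that
\begin{equation}\label{eq:nagaev}
 |F_n(t)-\Phi(t)|\leq CL\,w(t),\qquad w(t)=(1+|t|)^{-3}.
\end{equation}
Developing the method of \cite{Mic81}, Nikulin \cite{Nik10} obtained in the
i.i.d.\ case
\begin{equation}\label{eq:nikulin}
 |F_n(t)-\Phi(t)|\leq C_N(|t|)\,|t|^{-3}L,\qquad |t|\geq3.18,
\end{equation}
with a function $C_N$ which decreases from $28.4057$ to $1+e$. Later numerical
work can be found in \cite{NefShe13} and is discussed in \cite{Pin13}. For the
weight $|t|^{-3}$ and $n=1$ the best constant is $1$, and \cite{Ben94} conjectured
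that the same is true for all $n$.

To see how far (\ref{eq:nikulin}) can be improved in large samples, one has to know
\begin{equation}\label{eq:kolm}
 D^*(t)=\lim_{\ell\to0}\ \sup_{L\leq\ell}\ \frac{|F_n(t)-\Phi(t)|}{L}.
\end{equation}
The problem of such asymptotically best bounds goes back to Kolmogorov
\cite{Kol53}. The closest results are due to Chistyakov. He proved that
$|t|^3D^*(t)\to1$ as $|t|\to\infty$ \cite{Chi90}; we know that paper only through
later accounts such as \cite{Pin13}. He also proved \cite{Chi02} that the analogue
of (\ref{eq:kolm}) for the uniform distance equals Esseen's constant
$(3+\sqrt{10})/(6\sqrt{2\pi})$ of \cite{Ess56}. The remainder in the uniform bound
was reduced to $4L^{4/3}$ in \cite{She12}, and was removed for large i.i.d.\
samples in \cite{HeChe26}. For a given third moment $\rho$, the asymptotically best
uniform bound was found in \cite{She12} when $\rho\leq1.2185\ldots$; see
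\cite[Section 1.1]{MatShe19}.

We compute $D^*(t)$ for every $t\geq0$, with a rate which is uniform in $t$. We
also solve the corresponding problem in the class (\ref{eq:class}) for every
$\rho>1$.

\section{Main Results}
Consider the one-sided and two-sided errors
\[ \Delta_1(t)=\Pb(S\geq t)-\bP(t)=\Phi(t)-F_n(t),\qquad
   \Delta_2(t)=\Pb(|S|\geq t)-2\bP(t). \]
Omitting the dependence on $t$, put $a_1=|t^2-1|/6$, $a_2=0$ and
\[ g_1(y)=\bP(t-y)-\bP(t)-y\varphi(t)-\tfrac12y^2t\varphi(t),\qquad
   g_2(y)=g_1(y)+g_1(-y). \]
For $t\geq0$ define
\begin{gather}
 W(t)=\frac{3+\sqrt{9+(t^2-1)^2}}{6}\,\varphi(t),\qquad
 J_k(t)=\sup_{y>0}\frac{g_k(y)}{y^3},\label{eq:WJ}\\
 D(t)=\max\{W(t),J_1(t)\}.
\end{gather}

\begin{thm}\label{th:one}
There are absolute constants $C,\ell_0>0$ with the following properties.

{\rm(a)} For every array and every real $t$,
\[ |F_n(t)-\Phi(t)|\leq D(|t|)\,L\,(1+CL). \]

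{\rm(b)} For every $t\geq0$ and $0<\ell\leq\ell_0$ there is an i.i.d.\ array, whose
summands take at most three values, such that $L\leq\ell$ and
\[ \Delta_1(t)\geq D(t)\,\ell\,(1-C\ell). \]

Hence $D^*(t)=D(t)$ for $t\geq0$, both for general and for i.i.d.\ arrays.
\end{thm}

\begin{proposition}\label{pr:shape}
There is $t_*>9/4$ such that $W>J_1$ on $[0,t_*)$ and $W<J_1$ on $(t_*,\infty)$.
For $t\geq t_*$ the supremum $J_1(t)$ is attained at some $y>1/2$. Moreover,
\begin{equation}\label{eq:asym}
 t^3D(t)=1-(3+o(1))\frac{\sqrt{2\log t}}{t},\qquad t\to\infty .
\end{equation}
\end{proposition}

Numerically, $t_*\approx2.60$. Table~\ref{tb:one} compares $t^3D(t)$ with $C_N(t)$.
No value below $t^3D(t)$ can be used in (\ref{eq:nikulin}), however small $L$ is
assumed to be. Every value above it can be used once $L$ is small enough. The
numerical values play no part in the proofs.

\begin{table}[ht]
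\caption{Rounded values of $D(t)$. Here $y$ is the maximizer in (\ref{eq:WJ}) when
$D=J_1$, and $C_N$ is the bound of \cite{Nik10}, which is stated for all $n$.}
\label{tb:one}
\begin{center}
\begin{tabular}{c|c|cc|c}
 $t$ & $y$ & $D(t)$ & $t^3D(t)$ & $C_N(t)$\\ \hline
 0   & --    & 0.410   & 0     & --\\
 1   & --    & 0.242   & 0.242 & --\\
 2   & --    & 0.0652  & 0.521 & --\\
 2.5 & --    & 0.0264  & 0.413 & --\\
 3   & 2.6   & 0.0163  & 0.441 & --\\
 3.3 & 3.1   & 0.0130  & 0.468 & 27.4681\\
 4   & 4.1   & 0.00776 & 0.497 & 22.1853\\
 5   & 5.4   & 0.00416 & 0.520 & 16.0240\\
 10  & 11.0  & $6.32\cdot10^{-4}$ & 0.632 & 5.7370\\
 100 & 102.3 & $9.24\cdot10^{-7}$ & 0.924 & 4.0200
\end{tabular}
\end{center}
\end{table}

When the third moment is bounded in advance, it may have to be shared between the
lattice and the jump. A standardized two-point law with third absolute moment
$r\geq1$ has span $H(r)$ and third moment $\pm B(r)$, where
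\[ H(r)=\tfrac12\big(r+\sqrt{r^2+8}\big),\qquad B(r)=\sqrt{H(r)^2-4},\qquad
   r=H(r)-\frac2{H(r)} . \]
For $k=1,2$ put
\begin{equation}\label{eq:Lambda}
 \Lambda_k(t,\rho)=\max_{1\leq r\leq\rho}
 \Big\{\varphi(t)\Big(a_kB(r)+\frac k2H(r)\Big)+(\rho-r)J_k(t)\Big\}.
\end{equation}

\begin{thm}\label{th:two}
Fix $\rho>1$, let $\xi_j=X_j/\sqrt n$, and let $\sup_X$ be taken over all laws
satisfying (\ref{eq:class}). Let $n\to\infty$.

{\rm(a)} For $k=1,2$,
\[ \sup_X\Delta_k(t)=\frac{\Lambda_k(t,\rho)}{\sqrt n}+O\Big(\frac1n\Big), \]
uniformly on compact subsets of $[0,\infty)$ if $k=1$, and of $(0,\infty)$ if
$k=2$. For $k=1$ the same is true of $\sup_X|\Delta_1(t)|$.

{\rm(b)} Uniformly in all $t\geq0$,
\[ \sup_X\sqrt n\,|F_n(t)-\Phi(t)|=(1+o(1))\,\Lambda_1(t,\rho). \]
\end{thm}

\begin{corollary}\label{co:uniform}
Under the conditions of Theorem~\ref{th:two},
\begin{equation}\label{eq:uniform}
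 \lim_{n\to\infty}\sup_X\sup_t\sqrt n\,|F_n(t)-\Phi(t)|
 =\frac{B(\rho)+3H(\rho)}{6\sqrt{2\pi}} .
\end{equation}
\end{corollary}

\begin{remark}\rm
Corollary~\ref{co:uniform} removes the restriction $\rho\leq1.2185\ldots$ mentioned
above. It is remarked in \cite[Section 1.1]{MatShe19}, on the basis of binomial
examples, that this value is exceeded for $\rho>3.8021\ldots$. That remark cannot
apply to the limit with $\rho$ fixed. There are only two standardized two-point
laws with a given $\rho>1$, and by Esseen's expansion \cite{Ess56} each of them
gives exactly the right side of (\ref{eq:uniform}).
\end{remark}

The proofs have three parts.
\begin{enumerate}
\item[A1)] \texttt{tail}: for large $t$, only the large values of the summands
 matter (Lemma~\ref{lm:tail}).
\item[A2)] \texttt{center}: for bounded $t$, the error is a smooth term plus a
 lattice term (Lemma~\ref{lm:center}). The main point is that only values of size
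 $O(L)$ are needed to bound the lattice term, so that no part of the third moment is
 counted twice (Lemmas~\ref{lm:span}--\ref{lm:split}).
\item[A3)] \texttt{examples}: a lattice passing through $t$ is combined with a rare
 jump (Lemmas~\ref{lm:exjump} and~\ref{lm:exlat}).
\end{enumerate}
The smooth term $\sum\Eb g_1(\xi_j)$ is the leading term studied by Hall
\cite{Hal82}. Expansions with an additional lattice term are the basis of
\cite{Chi02}. The smoothing inequality and the convexity bound for characteristic
functions are Prawitz's methods \cite{Pra72,Pra73}. They were combined in
\cite{She12} with moment inequalities of the type (\ref{eq:Z}) to treat the uniform
distance.

\section{Proofs}
The letters $c,C$ denote positive constants which may change from line to line.
They are absolute unless a dependence is indicated. Taylor's formula and direct
integration give
\begin{equation}\label{eq:g}
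 g_1(y)=\frac{y^3}2\int_0^1(1-\theta)^2\varphi''(t-\theta y)\,d\theta
 =\varphi(t)\int_0^y\big(e^{ts-s^2/2}-1-ts\big)ds .
\end{equation}
In particular, uniformly in $t$ and $y$,
\begin{equation}\label{eq:gsmall}
 g_1(y)=\tfrac16(t^2-1)\varphi(t)y^3+O(y^4),\qquad g_2(y)=O(y^4),\qquad
 g_k(y)=O(y^2).
\end{equation}
The functions $J_k$ are therefore nonnegative, bounded and Lipschitz.

\medskip
\textit{Proof of Proposition~\ref{pr:shape}:}
We have $\max\varphi''=2\varphi(\sqrt3)$. By (\ref{eq:g}),
\begin{equation}\label{eq:Jmax}
 J_1(t)\leq\varphi(\sqrt3)/3 ,
\end{equation}
and this is less than $\varphi(t)\leq W(t)$ for $t\leq9/4$.

Let $t\to\infty$. For $0<y\leq t/2$ we have $g_1(y)/y^3\leq\varphi''(t/2)/6$. For
$y\geq t/2$ we have $g_1(y)/y^3=\Phi(y-t)/y^3+O(\varphi(t))$. Put
$\lambda=\sqrt{2\log t}$. The choice $y=t+\lambda$ gives
$t^3J_1(t)\geq1-3\lambda/t-O(1/t)$. For fixed $\theta\in(0,1)$ and large $t$, the
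function $\Phi(y-t)/y^3$ increases on $[t/2,t+\theta\lambda]$, because
$\varphi/\Phi$ is decreasing and $\varphi(\theta\lambda)>6/t$. Hence it is at most
$(t+\theta\lambda)^{-3}$ for all $y\geq t/2$. This proves (\ref{eq:asym}) and shows
that $J_1/W\to\infty$.

For $0<\theta\leq1$ the function
\[ \frac{\theta e^x-1-x}{x^2}=\theta\,\frac{e^x-1-x}{x^2}-(1-\theta)\frac{1+x}{x^2} \]
increases in $x>0$. Taking $x=ts$ and $\theta=e^{-s^2/2}$ in (\ref{eq:g}), we see
that $J_1(t)/(t^2\varphi(t))$ is nondecreasing. With $z=t^{-2}$, the function
\[ 6W(t)/(t^2\varphi(t))=3z+\sqrt{9z^2+(1-z)^2} \]
is strictly increasing in $z$. Thus $J_1/W$ is strictly increasing in $t$ wherever
it is positive, and it crosses $1$ exactly once.

Finally, $\varphi''$ decreases on $[\sqrt3,\infty)$. For $t\geq t_*$ the ratio
$g_1(y)/y^3$ is therefore positive and increasing on $(0,t-\sqrt3]$. It tends to $0$
at infinity, so it has a maximizer $y\geq t-\sqrt3>1/2$. $\blacksquare$

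\begin{lemma}\label{lm:basic} (\texttt{Elementary bounds})
Let $t\geq0$ and $\bJ_k=\max\{J_k(t),(a_k+k/3)\varphi(t)\}$. For all real $y$,
\begin{equation}\label{eq:basic}
 |g_1(y)|\leq\bJ_1|y|^3,\quad g_2(y)\leq\bJ_2|y|^3,\quad
 \bJ_1\leq D(t),\quad w(t)\leq CD(t).
\end{equation}
The value (\ref{eq:Lambda}) does not change if $J_k$ is replaced by $\bJ_k$. It is
nondecreasing in $\rho$. For any $\rho_0>1$ it is Lipschitz in
$\rho\in[\rho_0,\infty)$, uniformly in $t$.
\end{lemma}

\textit{Proof:} The last integrand in (\ref{eq:g}) is at least $-s^2/2$, and for
$s<0$ it is at most $t^2s^2/2$. So $-g_1(y)$ for $y>0$, and $|g_1(y)|$ for $y<0$,
are at most $\varphi(t)\max(1,t^2)|y|^3/6\leq\bJ_1|y|^3$. This gives the first bound.
The second holds because $g_2$ is even. The third follows from
\begin{equation}\label{eq:W}
 W(t)=\Big(\tfrac12+\sqrt{\tfrac14+a_1^2}\,\Big)\varphi(t),
\end{equation}
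and the fourth from $D\geq\varphi$ and (\ref{eq:asym}).

Next,
\begin{equation}\label{eq:slopes}
 H'=\frac{H^2}{H^2+2}\in\big[\tfrac23,1\big),\qquad
 B'=\frac{H^3}{\sqrt{H^6-12H^2-16}}>1\quad(r>1).
\end{equation}
If $J_k\leq(a_k+k/3)\varphi(t)$, the maximum in (\ref{eq:Lambda}) is thus attained at
$r=\rho$, both with $J_k$ and with $\bJ_k$. The remaining claims hold because
$J_k\geq0$, the functions $J_k$ and $a_k\varphi$ are bounded, and $B'$ is bounded on
$[\rho_0,\infty)$. $\blacksquare$

\subsection{Tail approximation}
We use (\ref{eq:nagaev}) and the following result of Chen and Shao
\cite[(6.15)]{CheSha05}; see also \cite[Theorem 1.1]{Pin11}. If all $|\xi_j|\leq1$,
then
\begin{equation}\label{eq:CS}
 |F_n(x)-\Phi(x)|\leq CLe^{-x/2}\qquad\text{for all real }x.
\end{equation}

\begin{lemma}\label{lm:tail} (\texttt{Tail approximation})
Let $G_j=\{|\xi_j|>1/2\}$ and $L_0=\sum\Eb|\xi_j|^3\I_{G_j^c}$. If $L$ is less than a
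small absolute constant, then for all $t\geq0$
\[ \Big|\Delta_1(t)-\sum\Eb g_1(\xi_j)\I_{G_j}\Big|
 \leq Cw(t)\Big\{L^2+L_0\Big(\sqrt L+\frac1{1+t}\Big)\Big\}. \]
\end{lemma}

\textit{Proof:} Put $\gamma_j=\Eb|\xi_j|^3\I_{G_j}$ and
$\Theta=L^2+\sum\sigma_j^2\gamma_j$. Since $\sigma_j^2\leq L_0^{2/3}+2\gamma_j$ and
$L_0^{2/3}L=(L_0\sqrt L)^{2/3}(L^2)^{1/3}$, we have
$\Theta\leq C(L^2+L_0\sqrt L)$. With $N=\sum\I_{G_j}$,
\begin{equation}\label{eq:three}
 \Pb(S\geq t)=\Pb(S\geq t,N=0)+\sum\Pb(S\geq t,G_j)-\Eb(N-1)_+\I_{\{S\geq t\}}.
\end{equation}

On $G_i\cap G_j$ we have $1+|S|\leq9|\xi_i||\xi_j|(1+|S-\xi_i-\xi_j|)$. By
independence and Rosenthal's inequality, the last expectation in (\ref{eq:three})
is at most
\[ w(t)\sum_{i<j}\Eb(1+|S|)^3\I_{G_i\cap G_j}\leq CL^2w(t). \]

The variable $S-\xi_j$ has variance $1-\sigma_j^2\geq1/2$. By (\ref{eq:nagaev}),
\[ |\Pb(S-\xi_j\geq x)-\bP(x)|\leq C(L+\sigma_j^2)w(x). \]
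Also $w(t-y)\leq27|y|^3w(t)$ for $|y|>1/2$. So the middle term of (\ref{eq:three})
equals $\sum\Eb\bP(t-\xi_j)\I_{G_j}+O(\Theta w(t))$.

For $i=0,1,2$ let $m_i=\sum_j\Eb\xi_j^i\I_{G_j}$; the $j$th term is $O(\gamma_j)$.
Then $\Pb(N=0)=1-m_0+O(L^2)$. Given $N=0$, the summands are independent, and $S$
has mean $\mu=-m_1+O(L^2)$ and variance $\tau^2=1-m_2+O(\Theta)=1+O(L)$. After
centering and division by $\tau$, the summands are bounded by $1$ and have Lyapunov
fraction at most $CL_0$. By (\ref{eq:CS}),
\[ \Pb(S\geq t\mid N=0)=\bP\big((t-\mu)/\tau\big)+O(L_0e^{-t/4}). \]
Expanding in $\mu$ and $\tau^2-1$, we find that the first term of (\ref{eq:three}) is
\[ (1-m_0)\bP(t)-m_1\varphi(t)-\tfrac12m_2t\varphi(t)
   +O\big(\Theta w(t)+L_0e^{-t/4}\big). \]
It remains to add the three terms. $\blacksquare$

\subsection{Center approximation}
Let $f_j$ be the characteristic function of $\xi_j$. For $c_0>0$, call a number
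$h>0$ \emph{$c_0$-admissible} for the array if
\begin{equation}\label{eq:adm}
 \sum\big(1-|f_j(s)|^2\big)\geq c_0s^2\Big(1-\frac{sh}{2\pi}\Big)_+^2
 \qquad\text{for all }s\geq0 .
\end{equation}
Such a number plays the part of a lattice span. If $\xi_j'$ is an independent copy
of $\xi_j$ and $Z_j=|\xi_j-\xi_j'|$, then
\begin{equation}\label{eq:sin}
 1-|f_j(s)|^2=2\Eb\sin^2(sZ_j/2);\qquad |\sin x|\geq x(1-x/\pi)_+\quad(x\geq0).
\end{equation}

\begin{lemma}\label{lm:center} (\texttt{Center approximation})
Suppose that $L\leq1/2$ and that $h\leq1$ is $c_0$-admissible. Put
$Q=L^2+\sum\sigma_j^4$. For every real $t$,
\[ \Delta_1(t)=\sum\Eb g_1(\xi_j)+\theta\,\frac h2\,\varphi(t)+O(Q+h^2)
 \quad\text{with some }|\theta|\leq1, \]
where the constant depends only on $c_0$. If $S\in t+h\mathbb Z$ almost surely, one
can take $\theta=1$.
\end{lemma}

\textit{Proof:} Let $M(u)=\pi u(1-u)\cot\pi u+u$ and
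\begin{gather*}
 U(x)=2\int_0^1M(u)\frac{\sin2\pi ux}{\pi u}\,du,\\
 V(x)=2\int_0^1(1-u)\cos2\pi ux\,du=\Big(\frac{\sin\pi x}{\pi x}\Big)^2 .
\end{gather*}
The Beurling--Prawitz inequality \cite{Pra72}, \cite[Lemma 5 and Theorem 6]{Vaa85}
states that $|\operatorname{sgn}x-U(x)|\leq V(x)$. Hence $\I_{[0,\infty)}$ lies
between $(1+U-V)/2$ and $(1+U+V)/2$, and equals the latter at the integers. Put
$T=2\pi/h$ and $f=\prod f_j$, substitute $x=(S-t)/h$ and take expectations. We get
$\Pb(S\geq t)=\frac12+I_1+\theta I_2$, with $\theta$ as in the statement and
\begin{align*}
 I_1&=\frac1\pi\int_0^TM(s/T)\operatorname{Im}\big(e^{-ist}f(s)\big)\frac{ds}s,\\
 I_2&=\frac1T\int_0^T(1-s/T)\operatorname{Re}\big(e^{-ist}f(s)\big)ds .
\end{align*}

By (\ref{eq:adm}), $|f(s)|\leq\exp\{-c_0\min(s,T-s)^2/8\}$ on $[0,T]$. Also
$|M(u)|\leq C(1-u)$ and $|M(u)-1|\leq Cu^2$. So the interval $[T/2,T]$ contributes to
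each integral at most $CT^{-2}\int_0^\infty xe^{-c_0x^2/8}dx=O(h^2)$.

Put $b(s)=\sum(f_j(s)-1+\sigma_j^2s^2/2)$, so that $|b(s)|\leq Ls^3/6$, and put
$f_*(s)=e^{-s^2/2}(1+b(s))$. We claim that
\begin{equation}\label{eq:ff}
 |f(s)-f_*(s)|\leq CQ(s^4+s^6)e^{-cs^2},\qquad0\leq s\leq T/2 .
\end{equation}
Note that $Q\leq L^2+L^{4/3}<1$. If $Qs^6\leq1$, then $Ls^3\leq1$ and $Qs^4\leq1$. In
this case $|f_j-1|\leq\sigma_j^2s^2/2\leq1/2$, and therefore
$f=\exp\{-s^2/2+b(s)+O(Qs^4)\}$, which gives (\ref{eq:ff}). If $Qs^6>1$, it is enough
to use $|f|+|f_*|\leq Ce^{-cs^2}$.

With a total error $O(Q+h^2)$ we may now, on $[0,T/2]$, replace $M(s/T)f$ by $f_*$ in
$I_1$ and $(1-s/T)f$ by $e^{-s^2/2}$ in $I_2$, and then extend both integrals to
$[0,\infty)$. The second becomes $\pi\varphi(t)/T=h\varphi(t)/2$. For the first, use
\[ \bP(t-y)=\frac12+\frac1\pi\int_0^\infty
   \operatorname{Im}\big(e^{is(y-t)}\big)e^{-s^2/2}\frac{ds}s \]
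and the first two derivatives of this identity at $y=0$. They show that the first
integral becomes $\bP(t)-\frac12+\sum\Eb g_1(\xi_j)$. $\blacksquare$

\begin{lemma}\label{lm:span} (\texttt{Span})
{\rm(a)} For any array, with $\kappa=\sum\Eb\xi_j^3$, the number
$h=L+\sqrt{L^2-\kappa^2}$ is $1$-admissible, and
\begin{equation}\label{eq:CSW}
 \varphi(t)\big(a_1|\kappa|+h/2\big)\leq W(t)L .
\end{equation}
{\rm(b)} For an i.i.d.\ array with $\Eb|X|^3=r\leq R$, the number $H(r)/\sqrt n$ is
$c_0$-admissible with $c_0=c_0(R)$, and $|\Eb X^3|\leq B(r)$.
\end{lemma}

\textit{Proof:} (a) Let $Y,Y'$ be i.i.d.\ and centered, and let $Z=|Y-Y'|$. Then
\begin{equation}\label{eq:Z}
 \tfrac12\Eb Z^3\leq\tfrac12\Eb(|Y|+|Y'|)(Y-Y')^2=\Eb|Y|^3+\Eb|Y|\,\Eb Y^2 .
\end{equation}
Put $m=\Eb Y_+=\Eb Y_-$, $\beta_\pm=\Eb Y_\pm^3$ and $p_\pm=\Pb(\pm Y>0)$. H\"older's
inequality gives $(\Eb Y_\pm^2)^2\leq m\beta_\pm$ and $m^3\leq p_\mp^2\beta_\mp$. Thus
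$m\Eb Y_\pm^2\leq p_\mp\sqrt{\beta_+\beta_-}$, and so
$\Eb|Y|\,\Eb Y^2\leq2\sqrt{\beta_+\beta_-}$. Apply this to each $\xi_j$ and sum. By
the Cauchy--Schwarz inequality, $\frac12\sum\Eb Z_j^3\leq h$. Since
$\frac12\sum\Eb Z_j^2=1$, (\ref{eq:sin}) and Jensen's inequality yield
\[ \sum(1-|f_j(s)|^2)\geq\frac{s^2}2\sum\Eb Z_j^2\Big(1-\frac{sZ_j}{2\pi}\Big)_+^2
 \geq s^2\Big(1-\frac{sh}{2\pi}\Big)_+^2 . \]
The bound (\ref{eq:CSW}) follows from (\ref{eq:W}) and the Cauchy--Schwarz inequality.

(b) The inequality $|\Eb X^3|\leq B(r)$ is \cite[Theorem 6]{She14}; see also
\cite[(15)]{MatShe19}. Let $\psi$ be the characteristic function of $X$, and write
$H=H(r)$. We must show that
\[ 1-|\psi(u)|^2\geq c_0u^2\big(1-uH/(2\pi)\big)^2,\qquad0<u\leq2\pi/H . \]
For $u\leq\pi/(2R)$, part (a) with $n=1$ gives $1-|\psi(u)|^2\geq u^2/4$. Otherwise
$d=2\pi/u$ lies in $[H,4R]$. Take $Y=X$ in (\ref{eq:Z}). Since $\Eb|X|\leq\Eb Z$, we
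get $\Eb(Z^3/2-Z)\leq r=H-2/H$. As $\Eb Z^2=2$, it follows that
\[ \Eb\,Z(d-Z)\Big(\frac Z2+\frac1d\Big)
 =d-\frac2d-\Eb\Big(\frac{Z^3}2-Z\Big)\geq d-H . \]
By (\ref{eq:sin}) and $d\geq2$, the left side is at most $d^3\Eb|\sin(uZ/2)|$.
Therefore
\[ 1-|\psi(u)|^2\geq\frac{2(d-H)^2}{d^6}
 =\frac{u^2}{2\pi^2d^2}\Big(1-\frac{uH}{2\pi}\Big)^2 .\qquad\blacksquare \]

Applied to the whole array, Lemma~\ref{lm:span} would let the jumps contribute to
the lattice term too. We prevent this by truncation. Let $K\geq2$ and
$0<\varepsilon\leq1$. Call an index $j$ \emph{regular} if $\sigma_j\leq KL$. Put
$A_j=\{|\xi_j|\leq K^2L\}$ for regular $j$, and $A_j=\emptyset$ otherwise. Define
\[ v=\sum\Eb\xi_j^2\I_{A_j^c},\quad L_1=\sum\Eb|\xi_j|^3\I_{A_j^c},\quad
   L_2=\sum\Eb|\xi_j|^3\I_{A_j^c\cap\{|\xi_j|\leq\varepsilon\}}. \]
For regular $j$, take independent variables with the conditional laws of $\xi_j$
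given $A_j$. Center them, and divide them by the standard deviation $\tau$ of their
sum. We call the result $\zeta=(\zeta_j)$ the \emph{core}, and write
$L_\zeta=\sum\Eb|\zeta_j|^3$ and $\kappa_\zeta=\sum\Eb\zeta_j^3$.

\begin{lemma}\label{lm:trunc} (\texttt{Truncation}) We have
\begin{equation}\label{eq:v}
 Lv\leq\frac{3L_2}K+\frac{2L^2}\varepsilon,\qquad
 \sum\sigma_j^4\leq\Big(K^2+\frac4{\varepsilon^2}\Big)L^2+3L^{1/3}L_2 .
\end{equation}
Suppose that $v\leq1/4$. Then $\zeta$ is an array and, with absolute constants,
\begin{equation}\label{eq:core}
 L_\zeta=L-L_1+O(Lv),\qquad\kappa_\zeta=\sum\Eb\xi_j^3\I_{A_j}+O(Lv).
\end{equation}
Any $h$ which is $c_0$-admissible for $\zeta$ is $(c_0/4)$-admissible for $\xi$. If
$\xi$ is i.i.d., then $\zeta$ is i.i.d.\ with the same $n$.
\end{lemma}

\textit{Proof:} Let $v_j$, $\beta_j$ and $b_j$ be the $j$th terms of $v$, $L$ and
$L_2$. For regular $j$ we have $v_j\leq b_j/(K^2L)+\beta_j/\varepsilon$ and
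$\sigma_j^4\leq K^2L^2\sigma_j^2$. For the other indices
$v_j=\sigma_j^2\leq b_j^{2/3}+\beta_j/\varepsilon$, so that either
$\sigma_j^2\leq2\beta_j/\varepsilon$ or $\sigma_j^3\leq3b_j$. In the second case
$\sigma_j^2\leq3b_j/(KL)$ and $\sigma_j^4\leq3L^{1/3}b_j$. Summation gives (\ref{eq:v}).

For regular $j$ put $q_j=\Pb(A_j^c)$ and $\mu_j=\Eb(\xi_j\mid A_j)$. Then
\begin{gather*}
 q_j\leq\frac{v_j}{K^4L^2}\leq\frac14,\qquad|\mu_j|\leq\frac{2v_j}{K^2L},\qquad
 \mu_j^2\leq\frac{q_jv_j}{(1-q_j)^2}\leq v_j,\\
 \sigma_j^2-v_j\leq\Eb(\xi_j^2\mid A_j)\leq\sigma_j^2 .
\end{gather*}
Hence $1/2\leq1-2v\leq\tau^2\leq1$. Consider $\Eb\xi_j^3\I_{A_j}$ and
$\Eb|\xi_j|^3\I_{A_j}$. Conditioning changes each of them by at most
$2q_jK^2L\sigma_j^2\leq2Lv_j$, and centering by at most
$12|\mu_j|\sigma_j^2\leq24Lv_j$. Since $\tau^{-3}=1+O(v)$, we obtain (\ref{eq:core}).

By (\ref{eq:sin}), $1-|f_j(s)|^2\geq(1-q_j)^2(1-|\Eb e^{is\tau\zeta_j}|^2)$ for
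regular $j$. This and $1/2\leq\tau^2\leq1$ give the claim about admissibility. In the
i.i.d.\ case all indices are regular, since otherwise $v=1$. $\blacksquare$

\begin{lemma}\label{lm:split} (\texttt{Sharing of the third moment})
Given $t_0,c_0,\lambda>0$, one can choose $K,\varepsilon,\ell_1,C_1>0$ as follows. If
$L\leq\ell_1$, then $v\leq1/4$ and $L_\zeta\leq2L$. If, in addition, $h\leq4L$ is
$c_0$-admissible for $\zeta$, then for $0\leq t\leq t_0$
\begin{equation}\label{eq:split}
 \Delta_k(t)\leq\varphi(t)\Big(a_k|\kappa_\zeta|+\frac{kh}2\Big)
 +\bJ_kL_1-\lambda Lv+C_1L^2 .
\end{equation}
For $k=1$ the same bound holds for $|\Delta_1(t)|$.
\end{lemma}

\textit{Proof:} Put $\delta=\varphi(t_0)/6$, so that
$\bJ_k\geq a_k\varphi(t)+2\delta$. By (\ref{eq:gsmall}) we can fix $\varepsilon$ so
that $|g_k(y)|\leq(\bJ_k-\delta)|y|^3$ for $|y|\leq\varepsilon$. By (\ref{eq:v}),
$v\leq3/K+2L/\varepsilon$. With (\ref{eq:core}), this gives the first two claims for
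large $K$ and small $\ell_1$.

Apply Lemma~\ref{lm:center} to $\xi$, and also to $-\xi$ if $k=2$. By
(\ref{eq:basic}), the events $A_j^c$ contribute at most $\bJ_kL_1-\delta L_2$ to
$\sum\Eb g_k(\xi_j)$. By (\ref{eq:gsmall}) and (\ref{eq:core}), the events $A_j$
contribute at most $a_k\varphi(t)|\kappa_\zeta|+CLv+CK^2L^2$. For $k=1$ both estimates
hold in absolute value. In view of (\ref{eq:v}), the left side of (\ref{eq:split})
exceeds the sum of the first three terms on the right by at most
\[ \Big(-\delta+\frac{3(\lambda+C)}K+C(c_0)L^{1/3}\Big)L_2
   +C(c_0,\lambda,K,\varepsilon)L^2 . \]
The coefficient of $L_2$ is negative when $K$ is large and $\ell_1$ is small.
$\blacksquare$

\subsection{Examples}
\begin{lemma}\label{lm:exjump} (\texttt{Rare jump})
Let $t\geq t_*$, and let $\ell>0$ and $1/n$ be less than a small absolute constant.
There is an i.i.d.\ array of $n$ three-valued summands such that
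$L\leq\ell+n^{-1/2}+C/n$ and
\[ \Delta_1(t)\geq J_1(t)\big\{\ell-CL^2-Cn^{-1/2}(\sqrt L+1/t)\big\}. \]
\end{lemma}

\textit{Proof:} Let $y>1/2$ be the maximizer from Proposition~\ref{pr:shape}, and put
$p=\ell/(ny^3)$. Let $\xi_j$ equal $y$ with probability $p$, and $m\pm s$ with
probability $(1-p)/2$ each, where $s>0$ and
\[ m=-\frac{py}{1-p},\qquad m^2+s^2=\frac{1-\ell/y}{n(1-p)} . \]
Both $p$ and $m$ are $O(1/n)$, so this defines an array. We have $s+|m|\leq1/2$ and
$L_0\leq n(s+|m|)^3\leq n^{-1/2}+C/n$. Further, $L=\ell+L_0$ and
$npg_1(y)=\ell J_1(t)$. Apply Lemma~\ref{lm:tail} and $w(t)\leq CD(t)=CJ_1(t)$.
$\blacksquare$

\begin{lemma}\label{lm:exlat} (\texttt{Lattice with a rare jump})
Fix $k\in\{1,2\}$, $R>1$ and a compact set $I\subset[0,\infty)$, with $0\notin I$ if
$k=2$. Let $t\in I$, $r\in[1,R]$, $b\in[0,R]$ and $y\in[1/R,R]$. For
$n\geq n_0(R,I)$ there is a standardized variable $X$ with at most four values
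(three if $b=0$) such that $\Eb|X|^3=r+b+O(n^{-1/2})$ and
\[ \sqrt n\,\Delta_k(t)=\varphi(t)\Big(a_kB(r)+\frac k2H(r)\Big)
   +b\,\frac{g_k(y)}{y^3}+O(n^{-1/2}). \]
The constants depend only on $R$ and $I$.
\end{lemma}

\textit{Proof:} Start from the standardized law on $\{-\omega,1/\omega\}$, where
$\omega+1/\omega=H=H(r)$. Choose $\omega$ so that its third moment
$1/\omega-\omega=\pm B(r)$ has the sign of $t^2-1$ (either sign if $t=1$).

Let $\Gamma=\Gamma(R,I)$ be large, and choose
$d\in[H-2\Gamma/\sqrt n,\,H-\Gamma/\sqrt n]$. If $k=2$, require also that
$2t\sqrt n/d$ be an integer. This is possible because that ratio varies by at least
$2t\Gamma/H^2\geq1$ over the interval. Choose $x_0\in[-\omega,-\omega+d/n]$ with
$nx_0\in t\sqrt n+d\mathbb Z$. Put $x_1=x_0+d$ and $x_2=x_0+2d$, and let $z$ be a
point of $x_0+d\mathbb Z$ nearest to $y\sqrt n$.

Give $z$ the mass $p=b/z^3$, and give $x_2$ the mass $p_2$ defined by
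\[ 2d^2p_2=1+x_0x_1-p(z-x_0)(z-x_1)
   =\omega(H-d)-\frac b{y\sqrt n}+O\Big(\frac1n\Big). \]
For large $\Gamma$ we have $0<p_2=O(n^{-1/2})$. Choose the masses $p_0,p_1$ of
$x_0,x_1$ so that the total mass is $1$ and the mean is $0$. They differ by
$O(n^{-1/2})$ from the masses of the initial law, so they are bounded away from zero.
By construction $\Eb(X-x_0)(X-x_1)=1+x_0x_1$, that is, $\Eb X^2=1$. Also
$\Eb|X|^3=r+b+O(n^{-1/2})$.

Put $h=d/\sqrt n$. By (\ref{eq:sin}),
$n(1-|f_1(s)|^2)\geq4np_0p_1\sin^2(sh/2)$, and $h$ is $(p_0p_1d^2)$-admissible. We
have $S\in t+h\mathbb Z$, and also $-S\in t+h\mathbb Z$ if $k=2$.
Lemma~\ref{lm:center} with $\theta=1$ gives
\[ \Delta_k(t)=n\Eb g_k(X/\sqrt n)+kh\varphi(t)/2+O(1/n). \]
By (\ref{eq:gsmall}), the points $x_0,x_1,x_2$ contribute
$a_k\varphi(t)B(r)/\sqrt n+O(1/n)$ to the first term. The point $z$ contributes
$bg_k(y)/(y^3\sqrt n)+O(1/n)$. $\blacksquare$

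\subsection{Proofs of the theorems}
\textit{Proof of Theorem~\ref{th:one}:} (a) It is enough to treat $t\geq0$. The case
$t<0$ then follows by passing to $-\xi$ and taking a one-sided limit. By
Lemma~\ref{lm:tail} and (\ref{eq:basic}), for small $L$,
\begin{equation}\label{eq:far}
 |\Delta_1(t)|\leq D(t)\Big\{L-L_0+CL^2+CL_0\Big(\sqrt L+\frac1{1+t}\Big)\Big\}.
\end{equation}
This proves the claim when $L$ is small and $t$ exceeds an absolute constant $t_0$.

For $t\leq t_0$ and small $L$, use Lemma~\ref{lm:split} with the number
$h\leq2L_\zeta$ which Lemma~\ref{lm:span}(a) provides for $\zeta$. By (\ref{eq:CSW}),
(\ref{eq:basic}) and (\ref{eq:core}),
\[ |\Delta_1(t)|\leq D(t)(L_\zeta+L_1)-\lambda Lv+C_1L^2
   \leq D(t)L+(C-\lambda)Lv+C_1L^2 . \]
Here $C$ does not depend on $\lambda$. Take $\lambda=C$ and note that
$D(t)\geq\varphi(t_0)$. Finally, if $L$ is bounded away from zero, the claim follows
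from (\ref{eq:nagaev}) and $w\leq CD$.

(b) For $t\geq t_*$, apply Lemma~\ref{lm:exjump} with $\ell-\ell^2$ in place of
$\ell$, and with $n$ sufficiently large.

Let $t\leq t_*$. The ratio $B(r)/r$ is continuous, vanishes at $r=1$ and tends to $1$
at infinity. So there is an $r$, bounded by an absolute constant, with
$B(r)/r=a_1(a_1^2+1/4)^{-1/2}$. Since $H=r+\sqrt{r^2-B^2}$, this choice gives
$\varphi(t)(a_1B+H/2)=rW(t)$. Lemma~\ref{lm:exlat} with $b=0$ yields
\[ L\leq\frac r{\sqrt n}+\frac Cn,\qquad
   \Delta_1(t)\geq\frac{rW(t)}{\sqrt n}-\frac Cn . \]
Take the least $n$ with $\sqrt n\geq r/\ell+C$. Then $L\leq\ell$ and
$r/\sqrt n=\ell+O(\ell^2)$. It remains to note that $D(t)=W(t)\geq\varphi(t_*)$.
$\blacksquare$

\medskip
\textit{Proof of Theorem~\ref{th:two}:} The constants may now depend on $\rho$, and in
part (a) on the compact set. We have $L\leq\rho/\sqrt n$.

(a) Apply Lemma~\ref{lm:split} with $c_0=c_0(2\rho)$ from Lemma~\ref{lm:span}(b). The
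core is i.i.d., and $r=\sqrt nL_\zeta$ lies in $[1,2\rho]$. We may take
$h=H(r)/\sqrt n\leq2L_\zeta$, and we have $\sqrt n|\kappa_\zeta|\leq B(r)$. By
Lemma~\ref{lm:basic},
\[ \sqrt n\,\Delta_k(t)\leq\Lambda_k(t,r+\sqrt nL_1)-\lambda\sqrt nLv
   +C_1\rho^2/\sqrt n . \]
By (\ref{eq:core}), $r+\sqrt nL_1\leq\rho+C\sqrt nLv$. By Lemma~\ref{lm:basic} again,
the first term on the right is at most $\Lambda_k(t,\rho)+C\sqrt nLv$, with $C$
independent of $\lambda$. The choice $\lambda=C$ gives the upper bound, also for
$|\Delta_1|$.

For the lower bound put $\rho_n=\rho-C_2/\sqrt n$. We apply Lemma~\ref{lm:exlat} with
a maximizer $r$ for $\Lambda_k(t,\rho_n)$ and with $b=\rho_n-r$. If
$J_k(t)\leq(a_k+k/3)\varphi(t)$, we may take $b=0$ by (\ref{eq:slopes}). Otherwise
(\ref{eq:gsmall}) shows that $J_k(t)$ is attained at a point $y$ of a fixed compact
subset of $(0,\infty)$, and we use this $y$. For large $C_2$ the resulting law
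satisfies (\ref{eq:class}), and
\[ \sqrt n\,\Delta_k(t)=\Lambda_k(t,\rho_n)+O(n^{-1/2})
   =\Lambda_k(t,\rho)+O(n^{-1/2}). \]

(b) Let $t\geq t_*$. Since $\sum\Eb\xi_j^2\I_{G_j}\leq2L$, H\"older's inequality gives
$L_0\geq n^{-1/2}(1-2L)^{3/2}$. Use this in (\ref{eq:far}) for an upper bound. For a
lower bound use Lemma~\ref{lm:exjump} with $\ell=(\rho-1)/\sqrt n-C/n$. Together they
give
\[ \sup_X\sqrt n\,|\Delta_1(t)|=J_1(t)\big\{\rho-1+O(t^{-1}+n^{-1/4})\big\}. \]
By (\ref{eq:Lambda}) and (\ref{eq:asym}), $\Lambda_1(t,\rho)/J_1(t)\to\rho-1$ as
$t\to\infty$. So the relative error in (b) is as small as we please for $t\geq t_0$,
when $t_0$ and $n$ are large. On $[0,t_0]$ use part (a) and
$\Lambda_1\geq\varphi(t_0)$. $\blacksquare$

\medskip
\textit{Proof of Corollary~\ref{co:uniform}:} Since $|\varphi''|\leq\varphi(0)$, both
$a_1\varphi(t)$ and $J_1(t)$ are at most $\varphi(0)/6$. By (\ref{eq:slopes}),
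$B(r)+\rho-r\leq B(\rho)$ for $r\leq\rho$. Hence
$\Lambda_1(t,\rho)\leq\varphi(0)(B(\rho)+3H(\rho))/6$, with equality at $t=0$. Apply
Theorem~\ref{th:two}(b), treating $t<0$ by reflection as before. $\blacksquare$

\section{Concluding Remarks}
The bound (\ref{eq:nikulin}) was applied in \cite{Nik10} to the confidence interval
for a mean with known variance. Theorem~\ref{th:two} shows how short this interval can
be. Fix $\rho>1$ and $\alpha\in(0,1)$, and let $2\bP(z)=\alpha$. Let $z_n$ be the
infimum of those $t>0$ for which $\Pb(|S|\geq t)\leq\alpha$ under every law in
(\ref{eq:class}). The function $\sup_X\Pb(|S|\geq t)$ is nonincreasing, and
$\Lambda_2$ is Lipschitz in $t$. So Theorem~\ref{th:two}(a) gives
$z_n=z+\Lambda_2(z,\rho)/(2\varphi(z)\sqrt n)+O(1/n)$. As $H$ is convex, the maximum
defining $\Lambda_2$ is attained at $r=1$ or $r=\rho$. Therefore
\[ z_n=z+\frac1{\sqrt n}\max\Big\{\frac{\rho+\sqrt{\rho^2+8}}4,\
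   1+\frac{(\rho-1)J_2(z)}{2\varphi(z)}\Big\}+O\Big(\frac1n\Big). \]
For $1\leq z\leq2$, (\ref{eq:g}) and (\ref{eq:Jmax}) give
$J_2(z)\leq J_1(z)\leq\frac23\varphi(z)$, so the first entry is the larger one. This
range includes the $95\%$ level.

The constants in our remainders have not been evaluated. The results therefore do not
replace explicit bounds such as (\ref{eq:nikulin}) at a given sample size, and they do
not settle the conjecture of \cite{Ben94}.

\end{document}
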